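\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Optimal Primal Dual Rates without the Primal Weight\\ via Hessian-driven Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal methods for smooth, strongly convex-strongly concave saddle point problems with bilinear coupling are tuned with both strong convexity parameters, whose ratio sets the primal weight. We show that these parameters need be neither known nor estimated. One first order method, with all coefficients fixed beforehand from the Lipschitz constants and the target accuracy $\varepsilon$, produces an $\varepsilon$-accurate point within $\Ord(\K\log(\K/\varepsilon))$ oracle calls, where $\K$ is the condition number in the lower bound for known parameters. This holds for all quadratic problems, for every twice differentiable problem once $\varepsilon$ is small, and for all smooth problems in which the coupling dominates by a fixed power. In the remaining cases at most a factor $\log\log\K$ is lost. The construction rests on an inertial system with Hessian-driven damping in which the primal weight enters the energy function but not the equations. We also prove that no grid search over stable stationary methods can attain these bounds.
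\end{abstract}

\section{Introduction}
We study the saddle point problem
\begin{equation}\label{P}
\min_{x\in\X}\max_{y\in\Y}\ \Lag(x,y)=f(x)+\ip{Ax}{y}-g(y)
\end{equation}
on real Hilbert spaces. The functions $f$ and $g$ are strongly convex with parameters $\mu_f,\mu_g>0$, their gradients are Lipschitz continuous with constants $L_f,L_g$, and $A$ is linear with $\|A\|\le L_A$. Set $\kappa_f=L_f/\mu_f$, $\kappa_g=L_g/\mu_g$ and
\begin{equation}\label{K}
\K=\max\Big\{4,\ \sqrt{\kappa_f},\ \sqrt{\kappa_g},\ \frac{L_A}{\sqrt{\mu_f\mu_g}}\Big\}.
\end{equation}
Even with all five constants known, first order methods need $\Omega(\K\log\frac1\varepsilon)$ oracle calls to reach a small accuracy $\varepsilon$, already on quadratic problems \cite{ZHZ}. We ask whether a method with prescribed coefficients can do as well when $\mu_f$ and $\mu_g$ are unknown.

\subsection*{Unknown Strong Convexity in Minimization}
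Nesterov's method \cite{Nesterov} and its continuous model \cite{SBC} profit from strong convexity without being told about it. The method converges linearly, at a nonaccelerated rate \cite{LSY}. If its damping parameter is of order $\log\frac1\varepsilon$, it reaches accuracy $\varepsilon$ with the accelerated complexity, whatever the strong convexity parameter is \cite{ADR}. There is also an elementary way to get this complexity: run the tuned method for the guesses $\mu=L,L/4,L/16,\dots$, each to accuracy $\varepsilon$. The costs form a geometric series. This works because, among the classes that can be solved with a given budget, one contains all the others. See \cite{AS} for limitations when the coefficients may not depend on $\varepsilon$, and \cite{SCAA} for recent methods that estimate $\mu$ during the run.

\subsection*{The Primal Weight in Saddle Point Problems}
Wang and Peypouquet \cite{WP} raised the question of adaptivity for inertial primal dual dynamics. With Hessian-driven damping and friction $\alpha/t$, they obtained the rate $\Ord(t^{1-\alpha})$ for the primal dual gap when $\mu_f,\mu_g$ are unknown. For known parameters, they obtained an exponential rate governed by $\min(\mu_f,\mu_g)$.

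The complexity $\Ord(\K\log\frac1\varepsilon)$ is attained in \cite{KGR,THO,KB,LRY} by methods that use both parameters. The ratio $\mu_f/\mu_g$ fixes the balance between primal and dual steps, which is called the primal weight in \cite{PDLP}. The elementary argument above now fails. If $L_f=L_g=L_A=1$, the classes with the same $\K$ form a hyperbola $\mu_f\mu_g=\K^{-2}$, and none contains another.

Three remedies are available. A logarithmic grid of weights, in the spirit of \cite{RA,ACN}, multiplies the complexity by $\log\K$. Using $f$ and $g$ themselves as mirror maps, in the framework of \cite{CP16,CST}, removes the weight, but requires $\nabla f^*$ and $\nabla g^*$ at each of the $\Ord(\K\log\frac1\varepsilon)$ steps. With gradient oracles this multiplies the cost by $\sqrt{\kappa_f}+\sqrt{\kappa_g}$. Finally, one can give up prescribed coefficients and react to the observed iterates, as do Krylov methods, the heuristic of \cite{PDLP}, and parameter-free methods such as \cite{KMZ}.

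\subsection*{Our contribution}
An \emph{oracle call} is an evaluation of $\nabla f$ or $\nabla g$, or a product by $A$ or $A^*$. A method has \emph{fixed coefficients} if each query and each output is a linear combination of the initial point and earlier answers, with scalar coefficients chosen before the run. Such a method computes no inner products or function values, and performs no tests.
\begin{itemize}
\item We keep the Hessian-damped primal equation of \cite{WP} and couple it with a new dual equation. The resulting system satisfies an estimate whose constant is independent of the ratio $\mu_f/\mu_g$ (Section~\ref{S:dyn}).

\item Our main result, Theorem~\ref{T:main}, gives one method with fixed coefficients, depending only on $L_f,L_g,L_A$ and $\varepsilon$, which produces an $\varepsilon$-accurate point within
$$\Ord\big(\K\log(\K/\varepsilon)\big)$$
calls in each of three cases: $f$ and $g$ are quadratic; they are twice differentiable and $\varepsilon$ is small; or $\max(\kappa_f,\kappa_g)\le\K^{2-\delta}$ for a fixed $\delta>0$. For $\varepsilon\le1/\K$ this is the order of the lower bound. On every problem, the same method loses at most a factor $\log\log\K$. Its components are built in Sections~\ref{S:gen} and~\ref{S:quad}.

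\item We prove that the classical designs cannot do this. A stationary method that is stable on all problems, with one product by $A$ and one by $A^*$ per iteration, has rate $1-\Ord(\K^{-2})$ somewhere on the hyperbola. Any grid of such methods pays the factor $\log\K$ (Section~\ref{S:main}).
\end{itemize}

Throughout, $s=(x,y)$, the saddle point is $s^*$, and $\M(s)=(\nabla f(x)+A^*y,\nabla g(y)-Ax)$. The conjugate of a function $\varphi$ is $\varphi^*$, and $b\in\partial_\epsilon\varphi(a)$ means $\varphi(a)+\varphi^*(b)\le\ip{a}{b}+\epsilon$. Constants in $\Ord$, $\lesssim$ and $\asymp$ are absolute unless stated otherwise.

\section{Inertial Dynamics: A System without Primal Weight}\label{S:dyn}
In this section we assume that
\begin{equation}\label{Hn}
\mu_f\ge2n\quad\text{and}\quad\mu_g\ge\frac2n\qquad\text{for some unknown real }n\ge1.
\end{equation}
This is a normalization. If $\mu_f\mu_g\ge\nu^2$ and $\mu_f\ge\underline\mu$, the substitution
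\begin{equation}\label{scale}
x=\sqrt{2/\underline\mu}\;x',\qquad y=\nu^{-1}\sqrt{2\underline\mu}\;y'
\end{equation}
gives \eqref{Hn} with $n=\mu_f/\underline\mu$. The new coupling has norm $2\|A\|/\nu$, however crude the bound $\underline\mu$ is.

Given $(x_0,y_0,p_0,q_0)\in\X\times\Y\times\X\times\Y$, consider the system
\begin{equation}\label{PDH}\tag{PD-H}
\left\{
\begin{aligned}
\dot x&=-\nabla f(x)-A^*y+e^{-t}(p_0+A^*y_0),\\
\dot q&=Ax-\nabla g(y),\\
\dot y&=\dot q+\nabla g^*(q)-y,
\end{aligned}\right.
\end{equation}
started at $(x_0,q_0,y_0)$. Its vector field is Lipschitz continuous, so it has a unique global solution. If $f$ and $g$ are of class $C^2$ and $\eta=\nabla g^*(q)$, the solution satisfies
\begin{gather*}
\ddot x+\dot x+\nabla^2f(x)\dot x+\nabla_x\Lag(x,y+\dot y)=0,\\
\dot y+y-\eta=\nabla_y\Lag(x,y),\qquad \nabla^2g(\eta)\dot\eta=\nabla_y\Lag(x,y).
\end{gather*}
The first line is the primal equation of the system (PD-HBF-H) of \cite{WP}, with unit coefficients. In the second, $y$ is attracted to a point $\eta$ whose only damping is Hessian-driven.

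The idea is the following. The variable $x$ relaxes at rates at least $\mu_f$. For a given $y$, the variable $q$ relaxes at rates at most $1/\mu_g$. A lower bound on the product $\mu_f\mu_g$ therefore separates the two time scales, without saying where they lie. The separating frequency $n$ is needed only in the proof.

\subsection{The Primal Dual Gap}
Translate $x,y,p,q$ by $x^*,y^*,\nabla f(x^*),\nabla g(y^*)$, respectively, and subtract from $f$ and $g$ their tangents at $x^*$ and $y^*$. Since $\M(s^*)=0$, this leaves \eqref{PDH} unchanged, as well as the scheme of Section~\ref{S:gen}. In the proofs we use these \emph{centered} variables. Then $s^*=0$, and $f,g,f^*,g^*$ are nonnegative and vanish at $0$. Define
\begin{equation}\label{E}
E(x,y,p,q)=f(x)+g(y)+f^*(p)+g^*(q).
\end{equation}
The first two terms are the gap $\Lag(x,y^*)-\Lag(x^*,y)$. For $p=\nabla f(x)$ and $q=\nabla g(y)$, the last two are the Bregman terms in the energy of \cite{WP}. The function $E$ is convex, and is unaffected by substitutions such as \eqref{scale}.

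\begin{lemma}\label{L:aux}
Assume \eqref{Hn}. In centered variables, let
$$\phi(x)=f(x)-\frac n2\|x\|^2,\qquad\psi(m)=\sup_q\Big\{\frac1ng^*(q)-\frac12\|q-m\|^2\Big\}.$$
\begin{enumerate}[label=(\roman*)]
\item The function $\phi$ is convex and nonnegative, and $0\le\phi^*\le2f^*$.
\item If $\xi\in\partial_\epsilon f(x)$, then $\xi-nx\in\partial_{2\epsilon}\phi(x)$ and $f(x)+f^*(\xi)\le3\phi(x)+\phi^*(\xi-nx)$.
\item The function $\psi$ is convex and $1$-smooth, and $g^*\le n\psi\le2g^*$.
\item For all $m,u\in\Y$, we have $\ip{u-\nabla\psi(m)}{nu-\nabla g^*(m+u)}\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $f\ge n\|\cdot\|^2$, we have $\phi\ge f/2\ge\frac n2\|\cdot\|^2$. Also $\phi(0)=0$, so $\phi^*\ge0$. With $x'=\nabla f^*(p)$, strong convexity gives $\ip px-f(x)\le f^*(p)-n\|x-x'\|^2$. Taking $x=0$ shows that $n\|x'\|^2\le f^*(p)$. Adding $\frac n2\|x\|^2\le n\|x-x'\|^2+n\|x'\|^2$, we get $\ip px-\phi(x)\le2f^*(p)$.

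(ii) For every $z$,
$$f(x)+\tfrac12\ip\xi{z-x}-\epsilon\le f\big(\tfrac{x+z}2\big)\le\tfrac12f(x)+\tfr12f(z)-\tfrac n4\|z-x\|^2.$$
This rearranges to $\phi(z)\ge\phi(x)+\ip{\xi-nx}{z-x}-2\epsilon$. Moreover, $f(x)\le2\phi(x)$ and $f^*(\xi)\le\phi^*(\xi-nx)+\frac n2\|x\|^2\le\phi^*(\xi-nx)+\phi(x)$.

(iii) The function $G=g^*/n$ is convex, nonnegative and $\frac12$-smooth, so $\|\nabla G\|^2\le G$. Hence $\chi=\frac12\|\cdot\|^2-G$ is $\frac12$-strongly convex and $1$-smooth, and $\psi=\chi^*-\frac12\|\cdot\|^2$ is convex and $1$-smooth. Taking $q=m$ gives $\psi\ge G$. The descent lemma gives
$$\psi(m)\le G(m)+\sup_d\big\{\ip{\nabla G(m)}d-\tfrac14\|d\|^2\big\}\le2G(m).$$

(iv) With $q=m+u$, the expression equals $n\ip{q-\nabla\chi^*(m)}{\nabla\chi(q)-m}$. It is nonnegative because $\nabla\chi$ is monotone.
\end{proof}

\subsection{Energy Estimations}
The usual analysis cancels the coupling by pairing $A^*y$ with $x$ and $Ax$ with $y$. We first pass $y$ through a filter, which commutes with $A^*$. For a function $v$ of time, set
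$$(\Hk v)(t)=(n-1)\int_0^te^{-n(t-\tau)}v(\tau)\,d\tau,\qquad\Lambda v=v-\Hk v.$$
Let $\omega(t)=e^{-t}$, $\tilde\omega(t)=e^{-nt}$ and $w=1-\tilde\omega$. With all integrals taken over an interval $[0,T]$, we have
\begin{equation}\label{filter}
\Lambda\omega=\tilde\omega,\qquad\Hk1=\Big(1-\frac1n\Big)w,\qquad\int\tilde\omega\le\frac1n,\qquad\int\Hk v\le\Big(1-\frac1n\Big)\int v\quad\text{for }v\ge0.
\end{equation}
The operator $\Lambda$ is a multiplier of Zames and Falb \cite{ZF}; see \cite{LRP} for their use in optimization. The next lemma is a quantitative form of their positivity argument.

\begin{lemma}\label{L:ZF}
Let $\varphi$ and $\varphi^*$ be nonnegative, let $b(t)\in\partial_{\epsilon(t)}\varphi(a(t))$, and let $a_0$ be any vector. Then
$$\int\ip{\Lambda(a-\omega a_0)}{b}\ \ge\ \frac1n\int w\,[\varphi(a)+\varphi^*(b)]-\frac1n\varphi(a_0)-\int\epsilon.$$
\end{lemma}

\begin{proof}
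The integrand is $\ip ab-\ip{\Hk a}b-\tilde\omega\ip{a_0}b$. The kernel of $\Hk$ is nonnegative, so by the Fenchel--Young inequality the integrand is at least
$$\varphi(a)-\Hk[\varphi(a)]+(1-\Hk1-\tilde\omega)\,\varphi^*(b)-\tilde\omega\,\varphi(a_0)-\epsilon.$$
Here $1-\Hk1-\tilde\omega=w/n$. Integrate, and use \eqref{filter} and $w\le1$.
\end{proof}

\subsection{Convergence Analysis}

\begin{theorem}\label{T:dyn}
Assume \eqref{Hn}, and let $E_0=E(x_0,y_0,p_0,q_0)$. The solution of \eqref{PDH} satisfies
$$\int_0^\infty(1-e^{-t})\,E\big(x,y,\nabla f(x),\nabla g(y)\big)\,dt\le18E_0.$$
\end{theorem}

\begin{proof}
Let $u=\Lambda(y-\omega y_0)$. By the first two equations of \eqref{PDH}, the identity $\ip{A^*u}x=\ip u{Ax}$ reads
\begin{equation}\label{id}
\ip{\Lambda(\dot x+nx)}x+\ip{\Lambda(\nabla\phi(x)-\omega p_0)}x+\ip u{\nabla g(y)}+\ip u{\dot q}=0.
\end{equation}
For the first term, integration by parts gives $\Lambda(\dot x+nx)=\dot x+x+(n-1)\tilde\omega x_0$. The second and third terms are covered by Lemma~\ref{L:ZF}, with $\varphi=\phi^*$ and $\varphi=g$. For the last term, we have $u(0)=0$ and $\dot u+nu=\dot y+y=\dot q+\nabla g^*(q)$. Thus $m=q-u$ satisfies $\dot m=nu-\nabla g^*(m+u)$, and Lemma~\ref{L:aux}(iv) gives
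$$\ip u{\dot q}=\ip u{\dot u}+\ip u{\dot m}\ge\frac d{dt}\Big[\frac12\|u\|^2+\psi(m)\Big].$$
Define the energy
\begin{equation}\label{W}
W=\tfrac12\|x\|^2+\tfrac12\|u\|^2+\psi(m),
\end{equation}
and put $e_0=E_0/n$. By Lemma~\ref{L:aux}(i) and (iii),
\begin{equation}\label{init}
\|x_0\|^2\le e_0,\qquad W(0)+\tfrac1n[\phi^*(p_0)+g(y_0)]\le2e_0.
\end{equation}
Integrating \eqref{id} and using Lemma~\ref{L:aux}(ii), we obtain
$$W(T)+\frac1{3n}\int_0^Tw\,E\big(x,y,\nabla f(x),\nabla g(y)\big)\le2e_0+\sqrt{e_0}\,X_T,\qquad X_T=\max_{[0,T]}\|x\|.$$
This holds for all $T$, so $\frac12X_T^2\le2e_0+\sqrt{e_0}X_T$. Hence $X_T\le4\sqrt{e_0}$, and the right-hand side is at most $6e_0$. Finally, $w\ge1-e^{-t}$.
\end{proof}

\begin{remark}
By convexity of $E$, restarting from time averages after a fixed, universal time halves $E$. Convergence is then linear, at a rate independent of $n$.
\end{remark}

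\section{Algorithms I: The General Case}\label{S:gen}
We now assume that \eqref{Hn} holds for some unknown $n\in[1,N]$, that $f$ and $g$ are $L$-smooth, and that $\|A\|\le L_A$. The numbers $N$, $L$ and $L_A$ are known. We discretize \eqref{PDH} with a step $h\asymp N^{-2}$. The gradients and the coupling are treated implicitly, and $\nabla g^*$ explicitly. Thus $\nabla g^*$ is needed only $\Ord(N^2)$ times per unit of time, however large $L_A$ is.

\subsection{Inexact Implicit Steps}
Write $J(x,y)=(A^*y,-Ax)$. The implicit steps are solved with the relative error criterion of \cite{SS}, as in \cite{HM}. We use the accelerated mirror-prox method of \cite{CLO}, and include the argument for completeness.

\begin{lemma}\label{L:inner}
Fix $\sigma\in(0,1]$. Let $\Phi$ be convex and $L$-smooth on $\X\times\Y$, let $h>0$, and let $z$ be a point. A routine with fixed coefficients and $\Ord_\sigma(1+\sqrt{Lh}+hL_A)$ calls returns $\hat z$ and $G\in\partial_\epsilon\Phi(\hat z)$ such that $z^+=z-h(G+J\hat z)$ satisfies
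$$\|\hat z-z^+\|\le\sigma\|z^+-z\|,\qquad h\epsilon\le\sigma\|z^+-z\|^2.$$
\end{lemma}

\begin{proof}
Let $V(u)=Ju+(u-z)/h$, which is affine and monotone, and let $\Gamma=4h/\sigma$. Take the least integer $r\ge\max\{4\Gamma(L_A+1/h),\sqrt{8L\Gamma}\}$. Set $\gamma_j=2\Gamma j/(r(r+1))$ and $\Gamma_j=\sum_{i\le j}\gamma_i$. Then $\Gamma_r=\Gamma$, $\gamma_j(L_A+1/h)\le\frac12$ and $L\gamma_j^2\le\frac12\Gamma_j$. From $u_0=\bar z_0=z$, iterate
\begin{align*}
v_j&=(\Gamma_{j-1}\bar z_{j-1}+\gamma_ju_{j-1})/\Gamma_j,& \tilde u_j&=u_{j-1}-\gamma_j(\nabla\Phi(v_j)+V(u_{j-1})),\\
\bar z_j&=(\Gamma_{j-1}\bar z_{j-1}+\gamma_j\tilde u_j)/\Gamma_j,& u_j&=u_{j-1}-\gamma_j(\nabla\Phi(v_j)+V(\tilde u_j)).
\end{align*}
Let $l_j$ be the tangent of $\Phi$ at $v_j$. The descent lemma and $l_j\le\Phi$ give
$$\Gamma_j\Phi(\bar z_j)\le\Gamma_{j-1}\Phi(\bar z_{j-1})+\gamma_jl_j(\tilde u_j)+\tfrac14\|\tilde u_j-u_{j-1}\|^2.$$
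Since $\|u_j-\tilde u_j\|\le\frac12\|\tilde u_j-u_{j-1}\|$, for every $z'$ we also have
$$\gamma_j\ip{\nabla\Phi(v_j)+V(\tilde u_j)}{\tilde u_j-z'}\le\tfrac12\|u_{j-1}-z'\|^2-\tfrac12\|u_j-z'\|^2-\tfrac38\|\tilde u_j-u_{j-1}\|^2.$$
Set $\hat z=\bar z_r=\sum\gamma_j\tilde u_j/\Gamma$. Let $G$ be the slope of the affine minorant $l=\sum\gamma_jl_j/\Gamma$, so that $G\in\partial_\epsilon\Phi(\hat z)$ with $\epsilon=\Phi(\hat z)-l(\hat z)$. By monotonicity, $\sum\gamma_j\ip{V(\tilde u_j)}{\tilde u_j-\hat z}\ge0$. Summing both inequalities with $z'=\hat z$ therefore gives
$$0\le\Gamma\epsilon\le\tfrac12\|z-\hat z\|^2-\tfrac12\|u_r-\hat z\|^2.$$
Hence $h\epsilon\le\frac\sigma8\|\hat z-z\|^2$ and $\|u_r-z\|\le2\|\hat z-z\|$. Since $\hat z-z^+=h(G+V(\hat z))=\frac h\Gamma(z-u_r)$, we get $\|\hat z-z^+\|\le\frac\sigma2\|\hat z-z\|$. This implies $\|\hat z-z\|\le2\|z^+-z\|$, and both claims follow.
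\end{proof}

\subsection{The Scheme}
Fix
$$\sigma=\tfrac1{20},\qquad\vartheta=\tfrac1{250},\qquad T=1080,\qquad h=\frac{\vartheta^2}{T\lceil N\rceil^2},\qquad\ell=\frac Th,\qquad\omega_k=(1-h)^{k-1}.$$
The number $\ell$ is an even integer. A \emph{round} starts from $(x_0,y_0,p_0,q_0)$ and performs the following steps for $k=1,\dots,\ell$.
\begin{enumerate}[label=\arabic*.]
\item Apply Nesterov's method to $g-\ip{q_{k-1}}\cdot$, starting from $y_0$, to obtain $\eta_{k-1}$ with
\begin{equation}\label{conj}
\|\eta_{k-1}-\nabla g^*(q_{k-1})\|\le h\,\|y_0-\nabla g^*(q_{k-1})\|.
\end{equation}
Since $\mu_g\ge2/N$, a run of $\lceil\sqrt{8LN}\rceil$ steps halves the distance to the minimizer. We perform $\lceil\log_2(1/h)\rceil$ consecutive runs.

\item Set $y'_{k-1}=y_{k-1}+h(\eta_{k-1}-y_{k-1})$. Apply Lemma~\ref{L:inner} at $z=(x_{k-1},y'_{k-1})$ to
$$\Phi(x,y)=f(x)-\omega_k\ip{p_0+A^*y_0}x+g(y).$$
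Write its output as $\hat z=(\hat x_k,\hat y_k)$ and $G=(\xi_k-\omega_k(p_0+A^*y_0),\zeta_k)$.

\item Update
\begin{equation}\label{scheme}
\begin{aligned}
x_k&=x_{k-1}-h\big(\xi_k+A^*\hat y_k-\omega_k(p_0+A^*y_0)\big),\\
q_k&=q_{k-1}+h(A\hat x_k-\zeta_k),\\
y_k&=y'_{k-1}+q_k-q_{k-1}.
\end{aligned}
\end{equation}
\end{enumerate}
The output of the round is the average of $(\hat x_k,\hat y_k,\xi_k,\zeta_k)$ over $\ell/2<k\le\ell$.

\subsection{Convergence Analysis}

\begin{theorem}\label{T:round}
A round has fixed coefficients and uses $\Ord(L_A+N^3\sqrt L)$ calls. If \eqref{Hn} holds for some $n\in[1,N]$, the value of $E$ at its output is at most $\frac12E(x_0,y_0,p_0,q_0)$.
\end{theorem}

\begin{proof}
There are $\ell=\Ord(N^2)$ steps, each with $\Ord(1+\sqrt{Lh}+hL_A+\sqrt{LN}\log(2N))$ calls. Since $L\ge2$, this gives the cost.

We work in centered variables and follow the proof of Theorem~\ref{T:dyn}. Write $\Delta x_k=x_k-x_{k-1}$, and similarly for other sequences. Put $d_k^2=\|\Delta x_k\|^2+\|\Delta q_k\|^2$ and $D_j=\sum_{k\le j}d_k^2$. In Lemma~\ref{L:inner} we have $z^+=(x_k,y_k)$ and $z^+-z=(\Delta x_k,\Delta q_k)$. So $\xi_k\in\partial_{\epsilon_k}f(\hat x_k)$ and $\zeta_k\in\partial_{\epsilon'_k}g(\hat y_k)$, where
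\begin{equation}\label{hpe}
\|\hat x_k-x_k\|^2+\|\hat y_k-y_k\|^2\le\sigma^2d_k^2,\qquad h(\epsilon_k+\epsilon'_k)\le\sigma d_k^2.
\end{equation}

\emph{The filter.} Let $\beta=1-nh\in(0,1)$. For sequences indexed by $k\ge1$, define
$$(\Hk v)_k=(n-1)h\sum_{i=1}^{k-1}\beta^{k-1-i}v_i,\qquad\Lambda=I-\Hk,\qquad\tilde\omega_k=\beta^{k-1},\qquad w_k=1-\tilde\omega_k.$$
Then $u=\Lambda v$ is equivalent to $u_k-\beta u_{k-1}=v_k-(1-h)v_{k-1}$ with $u_0=v_0=0$. The relations \eqref{filter} hold with $\int$ replaced by $h\sum_{k\le j}$, and hence so does Lemma~\ref{L:ZF}. The row and column sums of $\Hk$ are at most $1$, so $\Lambda$ has norm at most $2$ for the Euclidean norm of sequences on $\{1,\dots,j\}$.

Let $v_k=y_k-(1-h)^ky_0$, $u=\Lambda v$ and $m_k=q_k-u_k$. By \eqref{scheme}, $v_k-(1-h)v_{k-1}=\Delta q_k+h\eta_{k-1}$, and so
\begin{equation}\label{dm}
\Delta m_k=h(nu_{k-1}-\eta_{k-1}).
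\end{equation}
Define $W_k$ by \eqref{W}, let $e_0=E_0/n$ as before, and put
$$M=e_0+\max_{0\le k\le\ell}W_k+D_\ell.$$

\emph{Bounds in terms of $M$.} Each of $\|x_k\|$, $\|u_k\|$ and $\|\nabla\psi(m_k)\|$ is at most $\sqrt{2M}$, and $\|\hat x_k\|\le2\sqrt M$. Since $\mu_g\ge2/n$, we have $\|y_0\|^2\le ng(y_0)\le n^2M$ and
$$\|\nabla g^*(q_k)\|\le\|\nabla g^*(m_k)\|+\tfrac n2\|u_k\|\le n\sqrt{\psi(m_k)}+\tfrac n2\|u_k\|\le2n\sqrt M.$$
With \eqref{conj} and \eqref{dm}, this gives
\begin{equation}\label{apriori}
\|\eta_k-\nabla g^*(q_k)\|\le3nh\sqrt M,\qquad\|\Delta m_k\|\le7nh\sqrt M.
\end{equation}
We shall also use $h\le nh\sqrt\ell=n\sqrt{hT}\le\vartheta$.

\emph{The four terms.} Fix $j\le\ell$, and let all sums run over $1\le k\le j$. As in \eqref{id}, the first two lines of \eqref{scheme} give $I_1+I_2+I_3+I_4=0$, where
\begin{align*}
I_1&=\sum\ip{\Lambda(\Delta x+nh\hat x)}{\hat x},& I_2&=h\sum\ip{\Lambda(\xi-n\hat x-\omega p_0)}{\hat x},\\
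I_3&=h\sum\ip{\Lambda(\hat y-\omega y_0)}{\zeta},& I_4&=\sum\ip{\Lambda(\hat y-\omega y_0)}{\Delta q}.
\end{align*}
For $I_1$, let $r_k=\hat x_k-x_{k-1}$, so that $\|r_k\|\le2d_k$ and $\Delta x_k+nh\hat x_k=(x_k-\beta x_{k-1})+nhr_k$. The sum defining $\Hk$ telescopes on the first part, which yields
$$\Lambda(\Delta x+nh\hat x)_k=\Delta x_k+hx_{k-1}+(n-1)h\tilde\omega_kx_0+nh(\Lambda r)_k.$$
We pair these terms with $\hat x_k$, one at a time:
\begin{align*}
\sum\ip{\Delta x_k}{\hat x_k}&\ge\tfrac12\|x_j\|^2-\tfrac12\|x_0\|^2+\tfrac12\sum\|\Delta x_k\|^2-\sigma D_j,\\
h\sum\ip{x_{k-1}}{\hat x_k}&\ge-\tfrac h4\sum\|r_k\|^2\ge-\vartheta M,\\
(n-1)h\sum\tilde\omega_k\ip{x_0}{\hat x_k}&\ge-2\sqrt{e_0M},\\
nh\sum\ip{(\Lambda r)_k}{\hat x_k}&\ge-nh\cdot4\sqrt M\cdot2\sqrt{\ell M}\ge-8\vartheta M.
\end{align*}

For $I_2$ and $I_3$, let $\hat E_k=E(\hat x_k,\hat y_k,\xi_k,\zeta_k)$. Lemma~\ref{L:ZF}, Lemma~\ref{L:aux}(ii) and \eqref{hpe} give
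$$I_2+I_3\ge\frac h{3n}\sum w_k\hat E_k-\frac1n[\phi^*(p_0)+g(y_0)]-2\sigma D_j.$$

For $I_4$, note that $\hat y-\omega y_0=v+(\hat y-y)-h\omega y_0$. Therefore
$$I_4\ge\sum\ip{u_k}{\Delta q_k}-2\sigma D_j-h\|y_0\|\sqrt{\ell D_j}\ge\sum\ip{u_k}{\Delta q_k}-2\sigma D_j-\vartheta M.$$
By \eqref{dm}, Lemma~\ref{L:aux}(iv), \eqref{apriori} and the smoothness of $\psi$,
$$\ip{u_{k-1}}{\Delta m_k}\ge\ip{\nabla\psi(m_{k-1})}{\Delta m_k}-9nh^2M\ge\psi(m_k)-\psi(m_{k-1})-\tfrac12\|\Delta m_k\|^2-9nh^2M.$$
Since $\Delta q_k=\Delta u_k+\Delta m_k$, we also have the identity
$$\ip{u_k}{\Delta q_k}=\tfrac12\|u_k\|^2-\tfrac12\|u_{k-1}\|^2+\tfrac12\|\Delta q_k\|^2-\tfrac12\|\Delta m_k\|^2+\ip{u_{k-1}}{\Delta m_k}.$$
The error terms satisfy $\|\Delta m_k\|^2+9nh^2M\le58n^2h^2M$. Summing, we obtain
$$\sum\ip{u_k}{\Delta q_k}\ge\tfrac12\|u_j\|^2+\psi(m_j)-\psi(q_0)+\tfrac12\sum\|\Delta q_k\|^2-58\vartheta^2M.$$

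\emph{Conclusion.} Add these estimates and use \eqref{init}. Since $\frac12-5\sigma=\frac14$ and $10\vartheta+58\vartheta^2\le\frac1{20}$, for every $j\le\ell$ we get
$$W_j+\frac14D_j+\frac h{3n}\sum_{k\le j}w_k\hat E_k\le2e_0+2\sqrt{e_0M}+\frac M{20}\le22e_0+\frac M{10}.$$
It follows that $M\le e_0+5(22e_0+M/10)$, that is, $M\le222e_0$. The right-hand side above is then at most $45e_0$, so $h\sum_{k\le\ell}w_k\hat E_k\le135E_0$. For $k>\ell/2$ we have $w_k\ge1-e^{-T/2}\ge\frac12$. The average of $\hat E_k$ over these indices is thus at most $540E_0/T=E_0/2$, and we conclude by the convexity of $E$.
\end{proof}

\section{Algorithms II: The Quadratic Case}\label{S:quad}
A round serves a polynomial range of weights. For quadratic problems, one routine can serve half of the hyperbola.

From now on we rescale $x$ and $y$ so that $L_f=L_g=1$, which does not change $\K$. In the original variables, $\|s\|^2$ therefore means $L_f\|x\|^2+L_g\|y\|^2$. For a number $K\ge\max(4,L_A)$, set
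$$a=\max(L_A,1/K),\qquad\nu=a/K.$$
Then $K^{-2}\le\nu\le\min(1,a^2)$. Suppose that $\K\le K$ and $\mu_f\le\mu_g$. Then $\mu_f\ge K^{-2}$ and $\mu_f\mu_g\ge\nu^2$, so the unknown number $\mu=\min(\mu_f,\nu)$ satisfies
\begin{equation}\label{class}
K^{-2}\le\mu\le\nu,\qquad\mu_f\ge\mu,\qquad\mu_g\ge\nu^2/\mu\ge\nu.
\end{equation}
The case $\mu_f\ge\mu_g$ reduces to this one by exchanging $(x,f)$ with $(y,g)$ and replacing $A$ by $-A^*$. In both cases, $\M$ is $K^{-2}$-strongly monotone and $2K$-Lipschitz.

\subsection{Polynomial Preconditioners}
Let $f$ and $g$ be quadratic, with Hessians $P$ and $Q$. Products by $P$ and $Q$ are differences of gradients. For self-adjoint operators, $\lesssim$ and $\asymp$ refer to the order $\preceq$ of quadratic forms.

\begin{lemma}\label{L:poly}
\begin{enumerate}[label=(\roman*)]
\item For each $t>0$ there is a polynomial $r_t$ of degree $\Ord(t^{-1/2})$ such that, for $\lambda\in[0,1]$,
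$$r_t(\lambda)\asymp\frac1{\lambda+t},\qquad\frac{\min(t,1)}2\le1-\lambda r_t(\lambda)\lesssim\frac t{\lambda+t}.$$
\item Let $S=P+\nu I+A^*(Q+a^2I)^{-1}A$. There is a self-adjoint $B\asymp S^{-1}$ that can be applied to a vector with fixed coefficients and $\Ord(\nu^{-1/2})$ products by $P,Q,A,A^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $t\ge1$, take $r_t=1/(2t)$. Otherwise, let $l=\lceil t^{-1/2}\rceil\ge2$, and consider the Fej\'er polynomial $F$, of degree $l-1$, given by
$$F(\sin^2\theta)=\Big(\frac{\sin l\theta}{l\sin\theta}\Big)^2=1-\frac2{l^2}\sum_{i,j=1}^l\sin^2\big((i-j)\theta\big),\qquad0\le\theta\le\frac\pi2.$$
The first expression gives $0\le F(\lambda)\le\min(1,1/(l^2\lambda))$, and $F\le\frac12$ if $l\theta\ge\pi/2$. The second gives $1-F(\lambda)\asymp l^2\lambda$ if $l\theta\le\pi/2$. Thus $r_t(\lambda)=(1-t/2)(1-F(\lambda))/\lambda$ has the required properties.

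(ii) For $b\in\X$, the function
$$\tfrac12\ip{(P+\nu I)x}x-\ip bx+\ip{Ax}y-\tfrac12\ip{(Q+a^2I)y}y$$
has the saddle point $x_b=S^{-1}b$, $y_b=(Q+a^2I)^{-1}Ax_b$. In the variables $z=(\sqrt\nu x,ay)$, finding it is an implicit step from $0$ with $h=1$ and $\Phi=\frac12\ip{Px}x-\ip bx+\frac12\ip{Qy}y$. Here $\Phi$ is $\nu^{-1}$-smooth and the coupling has norm at most $\nu^{-1/2}$. Apply Lemma~\ref{L:inner} with $\sigma=1/144$. The cost is $\Ord(\nu^{-1/2})$, and the primal output $\hat x=B_0b$ is linear in $b$. Since $G+J\hat z=-z^+$, the duality gap at $\hat z$ is at most
$$\epsilon+\sup_{z'}\big\{\ip{z^+}{z'-\hat z}+\tfrac12\|\hat z\|^2-\tfrac12\|z'\|^2\big\}=\epsilon+\tfrac12\|\hat z-z^+\|^2\le8\sigma\|\hat z\|^2.$$
It is also at least $\frac12\varrho^2$, where $\varrho^2=\|S^{1/2}(\hat x-x_b)\|^2+a^2\|\hat y-y_b\|^2\ge\|\hat z-z_b\|^2$. Since $\|z_b\|\le\|S^{1/2}x_b\|$, we get $\varrho\le\frac13(\varrho+\|S^{1/2}x_b\|)$. Hence $\|S^{1/2}B_0S^{1/2}-I\|\le\frac12$, and we take $B=\frac12(B_0+B_0^*)$. The operator $B_0$ is computed by a fixed sequence of linear operations, and the transposed sequence computes $B_0^*$ with the same number of products.
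\end{proof}

\subsection{Convergence Analysis}
We precondition the problem so that its spectrum becomes real. The symmetrizing inner product goes back to \cite{BP,LP}. What matters here is that $\mu$ appears only in that inner product, and not in the preconditioner.

\begin{theorem}\label{T:quad}
There is a map $\Psi$, computed with $\Ord(K\log K)$ calls and fixed coefficients depending only on $K$ and $a$, with the following property. If \eqref{class} holds and $f,g$ are quadratic, then
$$\|\Psi(s)-s^*\|\le K^{-1}\|s-s^*\|$$
for all $s$. If $f,g$ are only twice differentiable at $x^*,y^*$, the inequality holds in a neighborhood of $s^*$.
\end{theorem}

\begin{proof}
Suppose first that $f$ and $g$ are quadratic, so that $\M(s)=\mathsf M(s-s^*)$ with $\mathsf M$ linear. Let
$$R=r_{a^2}(Q),\qquad C=r_\nu(Q),\qquad D=C(I-QR),\qquad H=P+A^*RA,\qquad\tau=\frac c{\nu K^2},$$
where $c>0$ is a small absolute constant. Let $U(x,y)=(x,y+RAx)$, and define
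$$\mathsf T=\diag(B,\tau C)\,\mathsf MU=\begin{pmatrix}BH&BA^*\\-\tau DA&\tau CQ\end{pmatrix}.$$
Since $a^2\ge\nu$, a product by $\mathsf T$ costs $\Ord(\nu^{-1/2})$ calls. The operator $D$ is positive definite and commutes with $CQ$. With $\Sigma=\diag(B,\tau D)^{1/2}$, we therefore have
$$\hat{\mathsf T}=\Sigma^{-1}\mathsf T\Sigma=\begin{pmatrix}\hat H&Z^*\\-Z&\hat Q\end{pmatrix},\qquad\hat H=B^{1/2}HB^{1/2},\quad\hat Q=\tau CQ,\quad Z=(\tau D)^{1/2}AB^{1/2}.$$

By Lemma~\ref{L:poly}, $B^{-1}\asymp H+\nu I$. Since $H\succeq\mu I$ and $\mu\le\nu$, there is $\gamma\asymp\mu/\nu$ with $2\gamma I\preceq\hat H\lesssim I$. Since $Q\succeq\nu I$, we have $\hat Q\asymp\tau I$, where $\tau\le c\mu/\nu$. Finally, \eqref{class} gives $D\lesssim(a^2/\mu_g)R\preceq K^2\mu R$, whence $Z^*Z\lesssim c(\mu/\nu)\hat H$. So $c$ can be chosen, independently of $\mu$, such that
$$\hat Q\preceq\frac\gamma2I,\qquad Z^*Z\preceq\frac\gamma{16}\hat H.$$

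The operator $\mathsf G=\diag(I,-I)(\hat{\mathsf T}-\gamma I)$ is self-adjoint. For $z=(x,y)$, it satisfies
$$\ip{\mathsf Gz}z\ge\tfrac12\|\hat H^{1/2}x\|^2+\tfrac\gamma2\|y\|^2-\tfrac{\sqrt\gamma}2\|\hat H^{1/2}x\|\,\|y\|\ge\tfrac\gamma4\|z\|^2.$$
The product $\mathsf G\hat{\mathsf T}=\mathsf G\diag(I,-I)\mathsf G+\gamma\mathsf G$ is also self-adjoint. Thus $\hat{\mathsf T}$ is self-adjoint for the inner product defined by $\mathsf G$, and its spectrum is real. Since $\ip{\hat{\mathsf T}z}z=\ip{\hat Hx}x+\ip{\hat Qy}y$, the spectrum lies in $[c_1\tau,c_2]$ for absolute constants $c_1,c_2>0$.

Let $\pi(\lambda)=1-\lambda\pi_1(\lambda)$ be the Chebyshev polynomial of degree $d$ for this interval, normalized by $\pi(0)=1$. In the norm defined by $\mathsf G$, we have $\|\pi(\hat{\mathsf T})\|\le2\exp(-2d\sqrt{c_1\tau/c_2})$. Set
$$\Psi(s)=s-U\pi_1(\mathsf T)\diag(B,\tau C)\M(s),$$
so that $\Psi(s)-s^*=U\Sigma\,\pi(\hat{\mathsf T})\,\Sigma^{-1}U^{-1}(s-s^*)$. The bounds above and Lemma~\ref{L:poly} show that $U$, $\Sigma$ and $\mathsf G$ have condition numbers $K^{\Ord(1)}$. Hence a degree $d=\Ord(\sqrt\nu K\log K)$ gives the contraction factor $K^{-2}$, with $\Ord(K\log K)$ calls.

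For general $f$ and $g$, define $\Psi(x,y)$ by the same operations, with $Pv$ replaced by $\nabla f(x+v)-\nabla f(x)$ and $Qv$ by $\nabla g(y+v)-\nabla g(y)$. At $s=s^*$ all the vectors $v$ involved are zero. By the chain rule, $\Psi$ is differentiable at its fixed point $s^*$, and its derivative is the linear map above for $P=\nabla^2f(x^*)$ and $Q=\nabla^2g(y^*)$. That map has norm at most $K^{-2}<K^{-1}$.
\end{proof}

\begin{remark}
On an orthogonal direct sum of quadratic problems, $\Psi$ acts on each summand separately, even if the decomposition is unknown. The summands may have different values of $\mu$. For $a=1$ and two summands with parameters $(K^{-2},1)$ and $(K^{-1},K^{-1})$, the whole problem has $\K=K^{3/2}$, yet the cost of $\Psi$ remains $\Ord(K\log K)$.
\end{remark}

\section{Adaptivity of the Rate to Both Parameters}\label{S:main}

\subsection{One Method for All Problems}

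\begin{theorem}\label{T:main}
Given $L_f,L_g,L_A>0$ and $\varepsilon\in(0,1)$, there is a method with fixed coefficients with the following property. For every problem \eqref{P} with these Lipschitz bounds, whatever $\mu_f,\mu_g>0$ are, and for every initial point $s_0$, it produces a point $s$ with $\|s-s^*\|\le\varepsilon\|s_0-s^*\|$ within
$$C\,\Xi\;\K\log(\K/\varepsilon)$$
oracle calls. Here $C$ is an absolute constant, and one may take:
\begin{enumerate}[label=(\roman*)]
\item $\Xi=1$, if $f$ and $g$ are quadratic;
\item $\Xi=1$, if $f,g$ are twice differentiable at $x^*,y^*$ and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends on the problem and on $s_0$;
\item $\Xi=\log^2(2/\delta)$, if $\max(\kappa_f,\kappa_g)\le\K^{2-\delta}$ with $\delta\in(0,1]$;
\item $\Xi=\log\log\K$, in all cases.
\end{enumerate}
\end{theorem}

\begin{proof}
Normalize as in Section~\ref{S:quad}. For each power of two $K\ge\max(4,L_A)$, let $J_K=\Ord(\log\log K)$ be the least integer $j$ with $K^{2(6/7)^j}\le2$. We define routines $(K,j)$ for $0\le j\le J_K$. Each starts from $s_0$ and uses $\Ord(K\log(K/\varepsilon))$ calls. Each is run twice, once with the roles of $x$ and $y$ exchanged. When $K\ge\K$, we may therefore assume \eqref{class}.

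\emph{Routine $(K,0)$.} Perform $\lceil K\log(K/\varepsilon)\rceil$ steps $s\mapsto s-\M(s)/(4K^4)$, and then apply $\Psi$ a total of $\lceil\log(1/\varepsilon)/\log K\rceil$ times. For $K\ge\K$, the first map is a strict contraction with fixed point $s^*$. It does not increase the error, and if $\varepsilon$ is small its iterates reach the neighborhood in Theorem~\ref{T:quad}. So this routine succeeds in cases (i) and (ii).

\emph{Routines $(K,j)$ with $j\ge1$.} Let
$$S_0=\nu K^2\in[1,K^2],\qquad S_j=S_{j-1}^{6/7},\qquad\underline\mu_j=\frac{S_j}{2K^2},\qquad N_j=2S_j^{1/6}.$$
Rescale by \eqref{scale} with $\underline\mu=\underline\mu_j$. Since $\underline\mu_j\le\nu$, both functions become $L$-smooth with $L=2/\underline\mu_j$, and the coupling has norm at most $2K$. By Theorem~\ref{T:round}, a round with $N=N_j$ costs
$$\Ord\big(K+N_j^3\,\underline\mu_j^{-1/2}\big)=\Ord(K)$$
calls. The routine starts from $(x_0,y_0,\nabla f(x_0),\nabla g(y_0))$, where $E\le\|s_0-s^*\|^2$. It performs $\lceil\log_2(2K^2/\varepsilon^2)\rceil$ rounds, each from the output of the previous one.

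Suppose that $K\ge\K$, so that $\mu K^2\in[1,S_0]$. Let $j\ge1$ be the least index with $S_j\le2\mu K^2$. Then $j\le J_K$ and $\mu K^2\le S_{j-1}=S_j^{7/6}$. Hence $n=\mu/\underline\mu_j$ lies in $[1,N_j]$, and by \eqref{class} the rescaled problem satisfies \eqref{Hn}. Every round of routine $(K,j)$ thus halves $E$. Since $E\ge\|s-s^*\|^2/(2K^2)$, this routine succeeds. In case (iii) we have $\mu K^2\ge\min(K^\delta,S_0)$, while $S_i\le\min(K^{2(6/7)^i},S_0)$ for all $i$. So in that case $j=\Ord(\log(2/\delta))$.

\emph{The schedule.} Run all routines in increasing order of the number $K\min\{(j+1)^2,J_K\}$. Since $K$ ranges over powers of two and $J_K$ is nondecreasing, the sum of $K$ over the routines whose number is at most $b$ does not exceed
$$\sum_{j\ge0}\frac{2b}{(j+1)^2}+\sum_{K:\,KJ_K\le b}K(J_K+1)\le8b.$$
These routines are therefore completed within $\Ord(b\log(b/\varepsilon))$ calls. Take $K\in[\K,2\K)$, and let $b$ be the number of the successful routine found above. In each of the four cases, $b=\Ord(\Xi\K)$ and $b=\Ord(\K^2)$.
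\end{proof}

\begin{remark}
A successful output can be recognized from its residual. Run each routine with $\varepsilon/(2K^3)$ in place of $\varepsilon$, which changes only the constant $C$. Since $\K^{-2}\|s-s^*\|\le\|\M(s)\|\le2\K\|s-s^*\|$, the output with the smallest residual so far is $\varepsilon$-accurate at all times after the stated bound. This selection has no influence on the queries.
\end{remark}

\subsection{A Barrier for Stable Stationary Methods}
We finally show that searching over the weights of a classical method cannot give Theorem~\ref{T:main}. It suffices to consider the scalar problems
$$f(x)=\tfrac12px^2,\qquad g(y)=\tfrac12qy^2,\qquad A=a,\qquad p,q,a\in(0,1].$$
We call a method \emph{stationary} if, on these problems, it consists of two finite-dimensional, linear, time-invariant recursions. The first depends only on $p$, receives $-a\hat y_k$ and emits $\hat x_k$. The second depends only on $q$, receives $a\hat x_k$ and emits $\hat y_k$. Their transfer functions $X_p(z)$ and $Y_q(z)$, in the delay variable $z$, must satisfy
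$$X_p(0)Y_q(0)=0,\qquad X_p(1)=1/p,\qquad Y_q(1)=1/q.$$
These conditions say that the coupling is explicit and that the steady states solve the optimality conditions. The memory is arbitrary, and so is the number of gradient, proximal or conjugate evaluations per iteration. Examples are the Chambolle--Pock method and the optimistic gradient method, with constant steps and momentum. Every zero $z$ of $1+a^2X_pY_q$ yields an eigenvalue $1/z$ of the iteration.

We call the method \emph{stable} if its spectral radius is at most $1$ for all $p,q,a\in(0,1]$. This holds, for instance, if it has an energy estimate that bounds the iterates for all convex $f$ and $g$. Fix $K\ge4$. For $\mu\in[K^{-2},1]$, let $\mathcal C_\mu$ be the class of scalar problems with $p\ge\mu$ and $q\ge1/(K^2\mu)$. All these classes have $\K=K$.

\begin{theorem}\label{T:barrier}
If a stable stationary method has spectral radius at most $1-\rho$ on $\mathcal C_{\mu_1}\cup\mathcal C_{\mu_2}$, where $\rho\in(0,1)$ and $\mu_1\le\mu_2$, then
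$$\rho\le\frac{54}K\sqrt{\frac{\mu_1}{\mu_2}}.$$
In particular, a single such method serves all the classes only if $\rho\le54K^{-2}$. If finitely many such methods, with rates $1-\rho_i$, serve all the classes between them, then $\sum_i1/\rho_i\ge\frac1{54}K\log K$.
\end{theorem}

\begin{proof}
Let $p_i=\mu_i$, $q_i=1/(K^2\mu_i)$, $\Phi_{ij}=X_{p_i}Y_{q_j}$ and $t=1-\rho$. If $(i,j)\ne(1,2)$, the problems with $(p,q)=(p_i,q_j)$ belong to $\mathcal C_{\mu_1}\cup\mathcal C_{\mu_2}$. As $a$ ranges over $(0,1]$, we see that $\Phi_{ij}$ omits $(-\infty,-1]$ on the disc $|z|<1/t$. In particular it has no poles there. So $\Theta_{ij}=\sqrt{1+\Phi_{ij}}$ is holomorphic with positive real part on that disc. By stability, the same holds for $\Theta_{12}$ on the unit disc.

By the Schwarz--Pick lemma, a holomorphic function with positive real part on the unit disc satisfies $|\Theta'/\Theta|\le2/(1-|z|^2)$. Apply this to $z\mapsto\Theta_{ij}(z/t)$ and integrate from $t^2$ to $t$. Since $(1+t)^2/(1+t^2)\le2$, we obtain
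$$\frac14\Big(1+\frac1{p_iq_j}\Big)\le|1+\Phi_{ij}(t)|\le4\Big(1+\frac1{p_iq_j}\Big),\qquad(i,j)\ne(1,2).$$
Hence $|\Phi_{ii}(t)|\ge1/(8p_iq_i)$ and $|\Phi_{21}(t)|\le9/(p_2q_1)$. The identity $\Phi_{12}\Phi_{21}=\Phi_{11}\Phi_{22}$ now gives $|\Phi_{12}(t)|\ge1/(576p_1q_2)$. On the other hand, $\Theta_{12}(0)=1$, so $|\Theta_{12}(t)|\le2/\rho$ and $|\Phi_{12}(t)|\le5/\rho^2$. Thus $\rho^2\le2880\,p_1q_2$, which proves the first claim.

The values of $\log\mu$ served at the rate $1-\rho_i$ therefore form a set of diameter at most $2\log(54/(K\rho_i))\le108/(K\rho_i)$. These sets must cover an interval of length $2\log K$, which proves the last claim.
\end{proof}

\begin{remark}
The system \eqref{PDH} gives up stability outside the classes it is meant for. On a scalar problem with large coupling, two of its eigenvalues have real part close to $\frac12(1/q-1-p-q)$. This is negative under \eqref{Hn}, but positive when $p$ and $q$ are both small. In Theorem~\ref{T:main} such instability is harmless, because every routine starts again from $s_0$.
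\end{remark}

\section{Conclusions}
The optimal complexity for bilinearly coupled saddle point problems can be reached by a method that never learns either strong convexity parameter. Hessian-driven damping separates the primal and dual time scales using only the product of the parameters. The product can then be guessed at the cost of a geometric series, as in minimization.

The result has three limitations. For general smooth functions, when the coupling term of \eqref{K} does not dominate by a fixed power, we lose up to a factor $\log\log\K$, and we do not know whether this is necessary. The coefficients depend on the target accuracy, and the guarantee concerns the best output rather than the last one. Finally, the absolute constants are large, and we have not tried to reduce them.

\end{document}
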